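# A Task Threshold for the Validation-Tuned Adaptive Multi-task Elastic-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive multi-task elastic-net has the oracle property along suitable deterministic tuning sequences. We determine how much of this property survives tuning on a held-out sample of the same size. There are $K$ tasks, $n$ samples per task, and $p_0$ relevant variables out of $p=O(n^\nu)$, $\nu<1$. We assume Gaussian noise, well-conditioned training and validation designs with close Gram matrices, and relevant variables of constant average strength per task. The weight exponent satisfies $\gamma>1/(1-\nu)$, the quadratic penalty is small, and the first-stage penalty exceeds the noise level by at most a logarithmic factor. The second-stage penalty is tuned over $[0,\infty)$.

Under these conditions, selection consistency and asymptotic normality of all contrasts never hold together, whatever the value of $K$. If the first-stage penalty ranges over a grid of bounded size containing a small value, selection is consistent if and only if $Kp_0/n\to\infty$. Thus validation fails for every fixed number of tasks but succeeds with many, and the cause is Stein shrinkage. For orthonormal designs with both penalties tuned continuously and $p-p_0\to\infty$, the probability of correct selection jumps from zero to one when $K$ crosses an explicit multiple of $(n/p_0)\log\log\log(p-p_0)$. An example shows that the bound on $\gamma$ cannot be lowered.

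## 1 Introduction

In multi-task sparse learning, $K$ regressions are assumed to depend on the same small set of variables. Chen, He, Lawrence and Carbonell [2] estimate this set by fitting an $l_1/l_2$-regularized elastic-net twice, with the weights of the second fit taken from the first. Extending [18, 19], they establish the oracle property for fixed $K$ and deterministic tuning sequences. Their simulations instead choose the penalties on held-out data. They observe that the advantage of the adaptive methods grows with $K$, and they leave the theory for growing $K$ open. This raises two questions. Does the oracle property extend to the tuning rule that is actually used, and does the number of tasks matter?

For a single task, most of what is known about prediction-based tuning is negative. Leave-one-out cross-validation overselects subsets [15], and the prediction-optimal lasso is not selection consistent [11]. Choudhury and Das [4] prove inconsistency of the cross-validated lasso in fixed dimension and derive its limit law. Pötscher and Schneider [14] observe overselection and non-normality in simulations of the cross-validated adaptive lasso. Consistency can be restored by spending almost all of the data on validation [15, 8]. The guarantees in [3, 7] concern risk rather than support, and the group selection theorems in [12, 16] use theoretically chosen penalties.

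We show that the number of tasks changes the answer. The following results hold under the assumptions of Section 4.

1. **A lower bound on the number of tasks.** If the first-stage candidates include a small penalty, as the conditions of [2] require, consistent selection needs $Kp_0/n\to\infty$. This holds for every design satisfying the assumptions.
2. **A matching upper bound.** With boundedly many first-stage candidates, $Kp_0/n\to\infty$ suffices. No logarithm is lost and no irrepresentable condition is needed.
3. **A limit on the oracle property.** Whenever selection is consistent, one explicit contrast fails to have the oracle limit. In the setting of item 2, with bounded coefficients, each individual task still has the oracle distribution.
4. **An exact constant.** For orthonormal designs with $p-p_0\to\infty$, tuning both penalties continuously raises the threshold by a factor of order $\log\log\log(p-p_0)$, and we find the constant.

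The results come from a competition between two ways of lowering the validation loss. Admitting irrelevant variables lets the estimator fit the validation noise. Shrinking the relevant variables gives a real gain of order $Kp_0/n$, by the effect of James and Stein [9]. The two gains exclude each other, because any useful amount of shrinkage removes all irrelevant variables. Selection succeeds when the Stein gain wins, and the shrinkage then biases the estimator.

We know of no earlier threshold in $K$ for this tuning rule. The conflict in item 3 resembles the one between consistency and minimax risk found by Yang [17], but it occurs here for strong signals and needs no local alternatives.

Section 2 gives the model and Section 3 the tuned procedure. Section 4 states the results for general designs, and Section 5 gives two examples. Section 6 concludes. All proofs are in the Appendix.

## 2 Background

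The $K$ regressions are stacked as

$$\mathbf y=\mathbf X\beta^*+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(0,\sigma^2I).\tag{2.1}$$

The matrix $\mathbf X$ is deterministic and block diagonal, with one $n\times p$ block per task, and $\sigma>0$ is fixed. For $\beta\in\mathbb R^{pK}$, the vector $\beta_j\in\mathbb R^K$ collects the coefficients of variable $j$. The norm $\|\cdot\|$ is Euclidean.

Let $\mathcal A=\{j:\beta_j^*\ne0\}$ and let $\mathcal N$ be its complement. Their sizes are $p_0\ge1$ and $q=p-p_0\ge1$. The validation sample $(\mathbf X',\mathbf y')$ follows (2.1) with the same $n$ and $\beta^*$ and with independent noise. The Gram matrices are $\Psi=\mathbf X^T\mathbf X/n$ and $\Psi'=\mathbf X'^T\mathbf X'/n$.

For an estimator $\widehat\beta^*$ with support $\widehat{\mathcal A}^*$ and a unit vector $\alpha\in\mathbb R^{p_0K}$, define

$$T(\alpha)=\sigma^{-1}\sqrt n\,\alpha^T\Psi_{\mathcal{AA}}^{1/2}(\widehat\beta^*_{\mathcal A}-\beta^*_{\mathcal A}).$$

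The *oracle property* means that $\Pr(\widehat{\mathcal A}^*=\mathcal A)\to1$ and that $T(\alpha)\to_dN(0,1)$ for every deterministic sequence of unit vectors. The statement in [2] says "there exists $\alpha$"; we use the customary version of [19].

## 3 Validation-Tuned Adaptive Multi-task Sparse Learning

Steps 1–3 below are the procedure of [2]. Since we normalize $\Psi$ to have eigenvalues of constant order, the rescaling factor is $1+\lambda_2/n$, as in [19]. The adaptive multi-task lasso is the case $\lambda_2=0$.

---

**Algorithm 1** Validation-Tuned Adaptive Multi-task Elastic-Net

**Input:** Both samples, $\gamma>0$, $\lambda_2\ge0$, and a nonempty set $\mathcal L$ of candidates for $\lambda_1$.

For each $\lambda_1\in\mathcal L$ and $\lambda_1^*\ge0$:

1. $\widehat\beta=(1+\lambda_2/n)\arg\min_\beta\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\sum_j\|\beta_j\|+\lambda_2\|\beta\|^2\}$.
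2. $\widehat w_j=\|\widehat\beta_j\|^{-\gamma}$. Variables with $\widehat\beta_j=0$ are held at zero from now on.
3. $\widehat\beta^*=(1+\lambda_2/n)\arg\min_\beta\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_1^*\sum_j\widehat w_j\|\beta_j\|+\lambda_2\|\beta\|^2\}$.

**Output:** The estimate $\widehat\beta^*$ that minimizes $\|\mathbf y'-\mathbf X'\widehat\beta^*\|^2$.

---

The minimum exists when $\mathcal L$ is finite. To cover infinite $\mathcal L$, the theorems allow any measurable choice whose loss is within $\sigma^2/n$ of the infimum.

## 4 Statistical Property

Limits are taken as $n\to\infty$, and $K$ is an arbitrary function of $n$. We assume the following about the model.

**(A1)** The eigenvalues of $\Psi$ lie in a fixed interval $[b,B]$ with $b>0$.

**(A2)** For some $0<\nu<1$, we have $p=O(n^\nu)$ and $\Delta:=\|\Psi'-\Psi\|_{\rm op}=O(n^{-\nu/2})$.

**(A3)** The values $\|\beta_j^*\|^2/K$, $j\in\mathcal A$, lie in a fixed compact subset of $(0,\infty)$.

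The parameters satisfy two conditions.

**(B1)** The exponent $\gamma>1/(1-\nu)$ is fixed, and $\lambda_2$ is deterministic with $\lambda_2\|\beta^*\|/\sqrt n\to0$.

**(B2)** $\mathcal L\subset[0,\sigma\sqrt{nK}\log n]$. This set may depend on the training sample.

Condition (A2) on $\Delta$ holds when the validation sample repeats the training design. It also holds with probability tending to one for independent standard Gaussian designs with $\nu\le1/2$ and $\log K=O(\sqrt n)$. This covers the design of the first simulation in [2].

Two quantities describe the shrinkage. For $j\in\mathcal A$ put $F_j=\beta_j^*/\|\beta_j^*\|^{1+\gamma}$, and define

$$\mu=\frac{\sigma\sum_{j\in\mathcal A}\|\beta_j^*\|^{-1-\gamma}\operatorname{tr}\big[(\Psi_{\mathcal{AA}}^{-1})_{jj}\big]}{\sqrt{n\,F^T\Psi_{\mathcal{AA}}^{-1}F}},\qquad \alpha^*=\frac{\Psi_{\mathcal{AA}}^{-1/2}F}{\|\Psi_{\mathcal{AA}}^{-1/2}F\|}.\tag{4.2}$$

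Here $(\cdot)_{jj}$ is the $K\times K$ block of variable $j$. By (A1) and (A3), $\mu^2\asymp Kp_0/n$.

**Theorem 4.1.** *Assume (A1)–(A3) and (B1)–(B2).*

1. *Suppose $\mathcal L$ contains a deterministic value $\lambda_1=o(\sqrt{nK})$. If $Kp_0/n=O(1)$, then*
$$\limsup\Pr(\widehat{\mathcal A}^*=\mathcal A)<1.$$
*If $Kp_0/n\to0$ and $p\Delta^2\to0$, this limit superior is at most $3/4$.*
2. *Suppose $|\mathcal L|$ is bounded by a constant. If $Kp_0/n\to\infty$, then $\Pr(\widehat{\mathcal A}^*=\mathcal A)\to1$.*

*When both conditions on $\mathcal L$ hold, selection is therefore consistent if and only if $Kp_0/n\to\infty$.*

**Theorem 4.2.** *Assume (A1)–(A3) and (B1)–(B2).*

1. *The statements $\Pr(\widehat{\mathcal A}^*=\mathcal A)\to1$ and $T(\alpha^*)\to_dN(0,1)$ cannot both hold.*
2. *In the setting of Theorem 4.1(2), $T(\alpha^*)/\mu\to-1$ in probability. If the entries of $\beta^*$ are also bounded, then $T(\alpha)\to_dN(0,1)$ for every deterministic unit $\alpha$ supported on $o(n/p_0)$ tasks.*

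*Remark 1.* The conditions in [2] are $\gamma>2/(1-\nu)$, $\lambda_1=o(\sqrt n)$ and the above condition on $\lambda_2$, so they are covered. For fixed $K$ we have $Kp_0/n\to0$. Hence the oracle theorem of [2] does not extend to held-out tuning. With $K\gg n/p_0$ tasks, selection consistency returns, and so does normality for each single task.

*Remark 2.* Theorem 4.1(1) needs some condition on $\mathcal L$, since a first stage that already returns $\mathcal A$ leaves no irrelevant variable to admit. The lower bounds also use that $\lambda_1^*$ ranges over a continuum. We make no claim about coarse grids for $\lambda_1^*$ or about $V$-fold cross-validation.

## 5 Examples

### 5.1 Orthonormal Designs

When $\lambda_1$ also ranges over a continuum, there is slightly more room to fit the validation noise. For orthonormal designs the cost can be found exactly.

**Theorem 5.1.** *Assume (A2), (A3) and (B1). Let $\Psi=\Psi'=I$, $q\to\infty$ and $\mathcal L=[0,\sigma\sqrt{nK}\log n]$. Then*

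$$\Pr(\widehat{\mathcal A}^*=\mathcal A)\to\begin{cases}1&\text{if }\liminf\ \mu^2/\log\log\log q>2,\\[2pt]0&\text{if }\limsup\ \mu^2/\log\log\log q<2.\end{cases}$$

If $\|\beta_j^*\|^2=K\bar\beta^2$ for all $j\in\mathcal A$, then $\mu^2=\sigma^2Kp_0/(n\bar\beta^2)$. The critical number of tasks is then

$$K^*=\frac{2\bar\beta^2}{\sigma^2}\cdot\frac n{p_0}\,\log\log\log q.$$

For fixed $K$, the probability of correct selection in this setting tends to zero.

### 5.2 The Weight Exponent

The bound on $\gamma$ in Theorem 4.1(2) cannot be lowered, however many tasks there are.

**Proposition 5.1.** *Let $0<\nu<1$, $0<\gamma<1/(1-\nu)$ and $K\ge n^2$. Take $\lambda_2=0$ and $\mathcal L=\{\sigma\sqrt{nK}\}$. There is a model satisfying (A1)–(A3) in which the exact minimizer of the validation loss has $\Pr(\widehat{\mathcal A}^*=\mathcal A)\to0$.*

## 6 Conclusion

Under our assumptions, held-out tuning cannot give the adaptive multi-task elastic-net the full oracle property. With a bounded first-stage grid containing a small value, it gives consistent selection exactly when the number of relevant coefficients, $Kp_0$, is of larger order than the sample size per task.

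We have not determined the cost of tuning both penalties continuously for correlated designs. The boundary exponent $\gamma=1/(1-\nu)$, non-Gaussian noise and the case $p>n$ also remain open.

## 7 Appendix

The positive constants $c,C$ depend only on the constants in the assumptions. The symbol $\delta_n$ denotes a positive deterministic sequence that is $O(n^{-c})$. All three may change from line to line. We write "w.h.p." for "with probability tending to one", and $\Phi$ for the standard normal distribution function.

We use three standard facts.

- **Sudakov–Fernique** [1, Section 2.2]. Of two separable Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum.
- **Slepian** [1, Section 2.2]. Increasing the correlations of standard normal variables makes their maximum stochastically smaller.
- **Davies** [6]. For a standard normal vector $G$ and a piecewise smooth curve of length $\Lambda$ on the unit sphere, the maximum of $\langle G,\cdot\rangle$ on the curve exceeds $u>0$ with probability at most $\Phi(-u)+\Lambda e^{-u^2/2}/(2\pi)$.

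### 7.1 Reduction and Notation

Put $\theta=\sqrt n\beta/\sigma$, $z=\mathbf X^T\mathbf y/(\sigma\sqrt n)$, $R=\sqrt{nK}$, $\kappa=\lambda_2/n$ and $\Psi_\kappa=(\Psi+\kappa I)/(1+\kappa)$. After absorbing the factor $1+\kappa$, both fits minimize

$$\theta^T\Psi_\kappa\theta-2\langle z,\theta\rangle+2\sum_jt_j\|\theta_j\|.\tag{7.3}$$

Step 1 has $t_j=\ell:=\lambda_1/(2\sigma\sqrt n)$, and we call its solution $\widetilde\theta$. Step 3 has $t_j=tw_j$, where $w_j=(R/\|\widetilde\theta_j\|)^\gamma$ and $t$ is a fixed multiple of $\lambda_1^*$. A *pair* is a choice of $(\ell,t)$.

The law of $z$ is $N(\Psi\theta^*,\Psi)$, and the rest of the training sample is independent of $z$. The Kullback–Leibler divergence from this law to $N(\Psi_\kappa\theta^*,\Psi_\kappa)$ is at most

$$C\kappa^2(\|\theta^*\|^2+pK)\le C\kappa^2\|\theta^*\|^2,$$

which tends to zero by (B1). By Pinsker's inequality, we may replace $\Psi$ by $\Psi_\kappa$ and take $\lambda_2=0$.

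Since $\kappa R\to0$, this replacement preserves the assumptions and multiplies $\mu$ by $1+O(\kappa)$. It changes $T(\alpha)$ and $T(\alpha^*)$ by $o_p(1)$, because the tuned estimate is within $o_p(R)$ of $\theta^*$ by Lemma 7.1 below.

By strong convexity, changing $z$ and $(t_j)$ moves the minimizer of (7.3) by at most

$$b^{-1}\big(\|z-\bar z\|+\|(t_j)-(\bar t_j)\|\big).\tag{7.4}$$

Write $z=\Psi\theta^*+\xi$, and let $\xi'\sim N(0,\Psi')$ be the corresponding validation noise. Define

$$\zeta=\Psi_{\mathcal{AA}}^{-1}\xi_{\mathcal A},\quad J=\Psi_{\mathcal{NA}}\Psi_{\mathcal{AA}}^{-1},\quad \eta=\xi_{\mathcal N}-J\xi_{\mathcal A},\quad H=\Psi_{\mathcal{NN}}-J\Psi_{\mathcal{AN}},\quad Ma=(-J^Ta,a).$$

The vectors $\zeta\sim N(0,\Psi_{\mathcal{AA}}^{-1})$ and $\eta\sim N(0,H)$ are independent, and the eigenvalues of $H$ lie in $[b,B]$. Also $M^T\Psi M=H$, and $M^T\Psi(v,0)=0$ for all $v$. We write $\|a\|_H^2=a^THa$.

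Least squares on $\mathcal A$ gives $\theta^\circ=(\theta^*_{\mathcal A}+\zeta,0)$. For the Step 3 solution $\theta$ of a pair, put $d=\theta-\theta^\circ$ and $a=\theta_{\mathcal N}$. The *gain* of the pair is the amount by which its validation loss falls below that of $\theta^\circ$, divided by $\sigma^2$:

$$\Gamma=2\langle g,d\rangle-d^T\Psi'd,\qquad g=\xi'-\Psi'(\zeta,0).$$

The tuned pair maximizes $\Gamma$ to within $1/n$.

For $j\in\mathcal A$, let $r_j=\|\theta_j^*\|\asymp R$, $w_j^*=(R/r_j)^\gamma$ and $f_j^*=w_j^*\theta_j^*/r_j$. Put

$$\vartheta^2=f^{*T}\Psi_{\mathcal{AA}}^{-1}f^*\asymp p_0,\qquad x=t\vartheta.$$

Let $D$ be the matrix that multiplies block $j$ by $w_j^*/r_j$. Then (4.2) reads $\mu=\operatorname{tr}(D\Psi_{\mathcal{AA}}^{-1})/\vartheta$ and $\alpha^*=\Psi_{\mathcal{AA}}^{-1/2}f^*/\vartheta$. Finally, set

$$h=\Psi_{\mathcal{AA}}^{-1}(\Psi'_{\mathcal{AA}}\zeta-\xi'_{\mathcal A}),\qquad \widetilde g=M^T(\Psi'-\Psi)(\zeta,0),\qquad Z=\langle h,f^*\rangle/\vartheta=Z_1-Z_2.$$

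Here $Z_1$ and $Z_2$ are the terms coming from $\zeta$ and from $\xi'$. They are independent centered normals with variances $1+O(\Delta)$, and $Z_1=\langle\zeta,f^*\rangle/\vartheta+o_p(1)$.

Let $\varepsilon_n=\sqrt{p/n}\log n$. By Gaussian concentration, the following bounds hold w.h.p., and we work on this event:

$$\|\xi\|,\|\xi'\|,\|\zeta\|,\|\eta\|,\|g\|\le\varepsilon_nR,\qquad\|h\|\le\sqrt{p_0K}\log n,\qquad|Z|\le\log n,$$

$$\max_j\|\eta_j\|\le\sqrt K\log n,\qquad\max_j\|\widetilde g_j\|\le\Delta\sqrt K\log n.$$

By (7.4), $\|\widetilde\theta-\theta^*\|\le C\varepsilon_nR$ for all $\ell$ allowed by (B2). Hence

$$\|w_{\mathcal A}-w^*\|\le C\varepsilon_n,\qquad \min_{j\in\mathcal N}w_j\ge(C\varepsilon_n)^{-\gamma}\ge n^{1/2+c}.\tag{7.5}$$

The last inequality is the only place where the lower bound on $\gamma$ enters.

### 7.2 The Validation Gain

Call a pair *regular* if $\|d\|\le C_0\varepsilon_nR$, where $C_0$ is a large constant. A regular pair keeps every relevant variable, so it selects $\mathcal A$ exactly when $a=0$. For $j\in\mathcal A$, put $f_j=w_j\theta_j/\|\theta_j\|$ and $f_j^\circ=w_j\theta_j^\circ/\|\theta_j^\circ\|$. For regular pairs,

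$$\|f-f^\circ\|\le C\|d\|/R,\qquad\|f-f^*\|\le C\varepsilon_n.\tag{7.6}$$

**Lemma 7.1.** *The tuned pair is regular, and so is every pair with $t\sqrt{p_0}\le\varepsilon_nR$. For a regular pair,*

$$d=-t(\Psi_{\mathcal{AA}}^{-1}f,0)+Ma,\qquad\|d\|\asymp x+\|a\|,\tag{7.7}$$

*and $a$ minimizes*

$$\|v\|_H^2-2\langle\eta+tJf,v\rangle+2t\sum_{j\in\mathcal N}w_j\|v_j\|\tag{7.8}$$

*over vectors supported on the irrelevant variables kept by Step 1. If $a\ne0$, then $t\le\delta_n\sqrt{K/n}$ and $x\le\delta_n\mu$.*

*Proof.* Since $z-\Psi\theta^\circ=(0,\eta)$, comparing the values of (7.3) at $\theta$ and $\theta^\circ$ gives $\|d\|\le C(\|\eta\|+t\sqrt{p_0})$. This proves regularity for small $t$. It also shows that pairs with $t=0$ have $\Gamma\ge-C(\varepsilon_nR)^2$. The tuned pair satisfies the same bound, and the formula for $\Gamma$ then forces it to be regular.

The optimality condition on $\mathcal A$ is $(\Psi d)_{\mathcal A}=-tf$. This is the first part of (7.7). The second part follows from

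$$d^T\Psi d=t^2f^T\Psi_{\mathcal{AA}}^{-1}f+\|a\|_H^2.$$

On $\mathcal N$, the vector $z-\Psi\theta$ equals $\rho:=\eta+tJf-Ha$. The remaining optimality conditions are therefore those of (7.8). In particular, $\rho_j=tw_ja_j/\|a_j\|$ whenever $a_j\ne0$, so

$$t\sum_{j\in\mathcal N}w_j\|a_j\|=\langle\rho,a\rangle\le(\sqrt K\log n+Ct\sqrt{p_0})\sum_{j\in\mathcal N}\|a_j\|.$$

If $a\ne0$, then (7.5) gives $t\le2\sqrt K\,n^{-1/2-c}\log n$. ∎

**Lemma 7.2.** *There is a function $W\ge0$ of the training sample, with $\mathbb EW^2\le Cp\Delta^2=O(1)$, such that w.h.p., uniformly over regular pairs,*

$$\Gamma=2x(\mu+Z)-x^2+2\langle\xi',Ma\rangle-\|a\|_H^2+O(W\|a\|)+O\big(\delta_n[x(1+\mu)+x^2+\|a\|^2]\big).\tag{7.9}$$

*Proof.* By (7.6), (7.7) and (A2),

$$d^T\Psi'd=(1+O(\delta_n))(x^2+\|a\|_H^2),\qquad\langle g,d\rangle=t\langle h,f\rangle+\langle\xi',Ma\rangle-\langle\widetilde g,a\rangle.$$

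We evaluate the first and last terms of $\langle g,d\rangle$.

*The term $t\langle h,f\rangle$.* By (7.6),

$$t|\langle h,f-f^\circ\rangle|\le Cx\|d\|\log n/\sqrt n,$$

which is absorbed in the error of (7.9). Next, $\langle h,f^\circ\rangle=\sum_j\omega_jv_j$, where

$$\omega_j=\frac{w_jr_j}{\|\theta_j^\circ\|},\qquad v_j=\frac{\langle h_j,\theta_j^*\rangle+\langle h_j,\zeta_j\rangle}{r_j}.$$

We have $\|\omega-w^*\|\le C\varepsilon_n$. The vector $v$ does not depend on the pair, and $\mathbb Ev_j^2\le C(1+K/n)$. Hence $\|v\|\le\vartheta(1+\mu)\log n$ w.h.p. Replacing $\omega$ by $w^*$ thus costs $O(\delta_n\vartheta(1+\mu))$, and leaves

$$\sum_jw_j^*v_j=\vartheta Z+\langle h,D\zeta\rangle.$$

The Gaussian quadratic form $\langle h,D\zeta\rangle$ is the Stein term. Its mean is

$$\operatorname{tr}(D\Psi_{\mathcal{AA}}^{-1}\Psi'_{\mathcal{AA}}\Psi_{\mathcal{AA}}^{-1})=\vartheta\mu(1+O(\Delta)),$$

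and its variance is at most $Cp_0K/R^2=Cp_0/n$. Therefore, w.h.p.,

$$\langle h,f^\circ\rangle=\vartheta\big[\mu+Z+O(\delta_n(1+\mu))\big].\tag{7.10}$$

*The term $\langle\widetilde g,a\rangle$.* Put $e_j=\eta_j/\|\eta_j\|$ and $\mathcal B=\{j:\|\eta_j\|^2<bK/2\}$. Chebyshev's inequality gives $\Pr(j\in\mathcal B)\le8/K$. Define

$$W^2=\sum_{j\notin\mathcal B}\langle\widetilde g_j,e_j\rangle^2+\sum_{j\in\mathcal B}\|\widetilde g_j\|^2.$$

The vector $\widetilde g$ is independent of $\eta$ and has covariance at most $C\Delta^2I$. Thus $\mathbb EW^2\le Cp\Delta^2$.

When $a_j\ne0$, the vector $\rho_j$ is a nonnegative multiple of $a_j$. Hence

$$\big\|a_j-\|a_j\|e_j\big\|\le2\|a_j\|\,\|\rho_j-\eta_j\|/\|\eta_j\|.$$

We use this for $j\notin\mathcal B$, together with $\|\rho-\eta\|\le C(x+\|a\|)$. By Cauchy–Schwarz,

$$|\langle\widetilde g,a\rangle|\le W\|a\|+C\Delta\log n\,\|a\|(x+\|a\|).\qquad∎$$

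For regular pairs with $a\ne0$ we have $x\le\delta_n\mu$, and (7.9) simplifies to

$$\Gamma=2\langle\xi',Ma\rangle-(1+O(\delta_n))\|a\|_H^2+O(W\|a\|)+O(\delta_n(1+\mu^2)).\tag{7.11}$$

The next two propositions evaluate the two competing gains.

**Proposition 7.1.** *The supremum of $\Gamma$ over regular pairs with $a=0$ is $(\mu+Z)_+^2+o_p(1+\mu^2)$. On the event that the tuned pair has $a=0$, it has $x=(\mu+Z)_++o_p(1+\mu)$.*

*Proof.* For $x\ge0$,

$$2x(\mu+Z)-x^2\le(\mu+Z)_+^2-\big(x-(\mu+Z)_+\big)^2.$$

With (7.9), this gives the upper bound. For the lower bound, take any $\ell$ and $x=\max\{(\mu+Z)_+,2\delta_n\mu\}$, with the $\delta_n$ of Lemma 7.1. By that lemma, the pair is w.h.p. regular with $a=0$, and (7.9) gives the claimed gain. The assertion about the tuned pair follows by comparing this lower bound with the display. ∎

**Proposition 7.2.** *If $|\mathcal L|$ is bounded, all regular pairs with $a\ne0$ satisfy $\Gamma\le O_p(1)+\delta_n\mu^2$, uniformly.*

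*Proof.* Condition on the training sample and fix $\ell$. On the domain of (7.8), put

$$P(v)=\sum_{j\in\mathcal N}w_j\|v_j\|-\langle Jf^\circ,v\rangle.$$

This function is convex and positively homogeneous, and it is nonnegative by (7.5). Let $\bar a(t)$ minimize $\|v\|_H^2-2\langle\eta,v\rangle+2tP(v)$.

This problem is (7.8) with $f^\circ$ in place of $f$. For a regular pair with $a\ne0$, (7.4), (7.6) and Lemma 7.1 give

$$\|a-\bar a\|\le Ct\|d\|/R\le\delta_n\|d\|/n.$$

Since $\|\xi'\|\le Cn\mu\log n$, it follows that $|\langle\xi',M(a-\bar a)\rangle|\le\delta_n(\mu^2+\|a\|^2)$. Substituting into (7.11),

$$\Gamma\le2\langle\xi',M\bar a(t)\rangle-\tfrac12\|\bar a(t)\|_H^2+CW^2+\delta_n(1+\mu^2).\tag{7.12}$$

Optimality of $\bar a(t)$ means that $\langle\eta-H\bar a(t),v\rangle\le tP(v)$ for all $v$, with equality at $v=\bar a(t)$. For $t<t'$ we get

$$\langle\eta-H\bar a(t),\bar a(t')\rangle\le t'P(\bar a(t'))=\langle\eta-H\bar a(t'),\bar a(t')\rangle.$$

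Thus $\bar a(t)^TH\bar a(t')\ge\|\bar a(t')\|_H^2$, which is equivalent to

$$\|\bar a(t)-\bar a(t')\|_H^2\le\|\bar a(t)\|_H^2-\|\bar a(t')\|_H^2.$$

Path inequalities of this kind are used for ordered smoothers in [10] and for hold-out selection of kernel methods in [13].

For large $n$ we have $\Psi'\preceq2\Psi$. The increments of $2\langle\xi',M\bar a(t)\rangle$ then have no larger variance than those of $\sqrt8\,\mathsf B(\|\bar a(t)\|_H^2)$, where $\mathsf B$ is a standard Brownian motion. By Sudakov–Fernique,

$$\mathbb E\sup_t\Big[2\langle\xi',M\bar a(t)\rangle-\tfrac12\|\bar a(t)\|_H^2\Big]\le\mathbb E\sup_{v\ge0}\big[\sqrt8\,\mathsf B(v)-v/2\big]=8.$$

The supremum on the left is nonnegative, because $\bar a(t)=0$ for large $t$. Markov's inequality, a union bound over $\mathcal L$, and (7.12) finish the proof. ∎

### 7.3 Proofs for Section 4

*Proof of Theorem 4.1.* In part 2 we have $\mu\to\infty$. The best gain with $a=0$ is $\mu^2(1+o_p(1))$ by Proposition 7.1. Gains with $a\ne0$ are at most $o_p(\mu^2)$ by Proposition 7.2. So the tuned pair has $a=0$ w.h.p.

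For part 1, $\mu$ is bounded. Fix $j\in\mathcal N$ and the given deterministic $\ell=o(\sqrt K)$. Step 1 drops $j$ exactly when $z_j$ lies in a ball of radius $\ell$ whose center depends only on the other coordinates of $z$. Given those coordinates, $z_j$ is Gaussian with covariance at least $bI$. By Anderson's inequality, $j$ is dropped with probability at most $\Pr(b\chi_K^2\le\ell^2)\to0$.

If $j$ is kept, then $\eta_j=(Ha)_j$ at $t=0$. Fix a small $\tau>0$. Since $\Pr(\|\eta_j\|\le\sqrt B\,\tau)\le C\tau$, we have $\|a\|_H>\tau$ at $t=0$ with probability at least $1-C\tau-o(1)$.

The path is continuous in $t$, and $a=0$ once $x$ reaches $2\delta_n\mu$. So there is a first $t$ with $\|a\|_H=\tau$. This pair is regular and is determined by the training sample. Put $U=\langle\xi',Ma\rangle/\tau$ for this pair. By (7.11), its gain is at least

$$\tau(2U-\tau-CW)-o(1).$$

On the other hand, if $\mu+Z<-\tau$, then (7.9) shows that every regular pair with $a=0$ has $\Gamma\le0$. Up to an event of probability $C\tau+o(1)$, selection therefore fails on

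$$\{2U>2\tau+CW,\ \ Z_2>Z_1+\mu+\tau\}.$$

The vectors $Ma$ and $(\Psi_{\mathcal{AA}}^{-1}f^*,0)$ are $\Psi$-orthogonal. Given the training sample, $(U,Z_2)$ is thus centered normal with covariance $I+O(\Delta)$. The variables $W$ and $Z_1$ depend only on the training sample and are $O_p(1)$.

Choose $\tau$ small and $C_1$ large. Then, with probability at least $1/2$, the pair above exists and $W,|Z_1|\le C_1$. On that event, the conditional probability of the displayed event is bounded below by a positive constant. This proves the first claim.

If $\mu\to0$ and $p\Delta^2\to0$, then $W\to0$ in probability. The failure probability is then at least

$$\Phi(-\tau)\Phi(-\tau/\sqrt2)-C\tau-o(1).$$

Letting $\tau\downarrow0$ gives $1/4$. The final equivalence follows by applying part 1 along a subsequence on which $Kp_0/n$ is bounded. ∎

*Proof of Theorem 4.2.* When the tuned pair has $a=0$, (7.7) gives

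$$T(\alpha)=\langle\alpha,\Psi_{\mathcal{AA}}^{1/2}\zeta\rangle-t\langle\alpha,\Psi_{\mathcal{AA}}^{-1/2}f\rangle.\tag{7.13}$$

The first term is standard normal. If selection is consistent, then (7.6) and Proposition 7.1 yield

$$T(\alpha^*)=Z_1-(\mu+Z_1-Z_2)_++o_p(1+\mu).$$

Pass to a subsequence on which $\mu$ converges in $[0,\infty]$. If the limit is finite, $T(\alpha^*)$ has a limit law with negative mean. If it is infinite, $T(\alpha^*)/\mu\to-1$. This proves part 1 and the first claim of part 2.

Now let $\alpha$ be supported on a set $\mathcal K$ of tasks, and let a superscript $\mathcal K$ denote restriction to these tasks. Proposition 7.1 gives $t/R=O_p(1/n)$, and we have $\|f^{\mathcal K}\|\le C\|\theta^{\mathcal K}\|/R$. Because $\Psi$ is block diagonal over tasks, (7.7) implies that w.h.p.

$$\|\theta^{\mathcal K}\|\le2\|(\theta^\circ)^{\mathcal K}\|=O_p\big(\sqrt{np_0|\mathcal K|}\big).$$

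The second term of (7.13) is at most $Ct\|f^{\mathcal K}\|=O_p(\sqrt{p_0|\mathcal K|/n})$, which tends to zero. ∎

### 7.4 Proofs for Section 5

Let $\Psi=\Psi'=I$, so that $W=0$. Label the irrelevant variables so that the norms $Y_i=\|\eta_i\|$ satisfy $Y_1>\dots>Y_q$, and put $Y_{q+1}=0$. These are the order statistics of $q$ independent $\chi_K$ variables.

Both fits are group soft-thresholding rules. Define $y\ge\ell$ by $y(y-\ell)^\gamma=tR^\gamma$. Then $a_i=\phi_i\eta_i/Y_i$, where $\phi_i=0$ for $Y_i\le y$ and

$$\phi_i=Y_i-y\Big(\frac{y-\ell}{Y_i-\ell}\Big)^\gamma\qquad\text{for }Y_i>y.\tag{7.14}$$

The right side is increasing and concave in $Y_i$, and it is at least $Y_i-y$.

The variables $G_i=\langle\xi'_i,\eta_i\rangle/Y_i$ are independent standard normals, independent of the training sample. We have $\langle\xi',Ma\rangle=\langle G,\phi\rangle$. Put $L=\log q$ and $u_q=\sqrt{2\log\log L}$.

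The next lemma is a maximal inequality of Darling–Erdős type [5]. Only a polylogarithmic number of irrelevant variables can compete, and this accounts for the third logarithm.

**Lemma 7.3.** *For each fixed $\tau>0$, the following hold w.h.p.*

1. *Every $\phi$ of the form (7.14) with $\langle G,\phi\rangle\ge\|\phi\|^2/4$ satisfies $\langle G,\phi\rangle\le(1+\tau)u_q\|\phi\|$.*
2. *Some pair with $\lambda_1\in\mathcal L$ has $\|\phi\|=u_q$ and $\langle G,\phi\rangle\ge(1-\tau)u_q^2$.*

*Proof. Spacings.* Let $\bar F$ be the tail function of $\chi_K$, and let $\psi$ be the inverse of $-\log\bar F$. The $\chi_K$ density is log-concave, so $\psi$ is increasing and concave, with $\psi(0)=0$.

Write the density as $e^{-V}$, and let $y_*=\sqrt{K-1}$. Then $V'(y_*)=0$ and $1\le V''\le2$ on $[y_*,\infty)$. For $s,v\ge0$ it follows that

$$sv+v^2/2\le V(y_*+s+v)-V(y_*+s)\le2sv+v^2.$$

Integrating in $v$ shows that the hazard rate at $y_*+s$ is of order $1+s$. By the central limit theorem, $\bar F(y_*)$ is bounded below uniformly in $K$. Hence $-\log\bar F(y_*+s)\asymp(1+s)^2$ for $s\ge1$. Consequently $\psi'(v)\asymp v^{-1/2}$ for large $v$, uniformly in $K$.

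By Rényi's representation, $Y_i=\psi(E_i)$, where $E_i-E_{i+1}=S_i/i$ and the $S_i$ are independent standard exponentials. Let $\bar m=\lfloor L^2\rfloor$. W.h.p., $L/2\le E_{\bar m+1}\le E_1\le2L$. Concavity of $\psi$ then gives

$$Y_i-Y_{i+1}\ge\frac{cS_i}{i\sqrt L}\quad(i\le q),\qquad Y_{\bar m+1}\ge c\sqrt L,$$

$$\Lambda:=\sqrt L\,(Y_1-Y_{\bar m+1})\le C\sum_{i\le\bar m}\frac{S_i}i=O_p(\log L).$$

By the strong law, there is $m_0=O_p(1)$ such that $\sum_{m/2\le i<m}S_i\ge m/3$ for all $m\ge m_0$. Define $v(y)=((Y_i-y)_+)_i$. If $v(y)$ has $m\ge m_0$ nonzero entries, then its first $\lceil m/2\rceil$ entries are at least $c/\sqrt L$. Hence

$$\|\phi\|^2\ge\|v(y)\|^2\ge cm/L.\tag{7.15}$$

*Monotone vectors.* Let

$$Q=\sup_i\frac{|G_1+\dots+G_i|}{\sqrt{i(1+\log i)}},$$

which is $O_p(1)$ by the law of the iterated logarithm. Suppose $\omega$ is nonnegative and nonincreasing, with at most $m$ nonzero entries. Summation by parts and Cauchy–Schwarz give

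$$|\langle G,\omega\rangle|\le Q\sqrt{1+\log m}\sum_i\omega_i(\sqrt i-\sqrt{i-1})\le Q(1+\log m)\|\omega\|.\tag{7.16}$$

*Part 1.* Let $\phi$ have $m\ge1$ nonzero entries. If $m<m_0$, the claim follows from (7.16), since $u_q\to\infty$. Otherwise (7.15), (7.16) and the hypothesis give

$$cm/L\le\|\phi\|^2\le16Q^2(1+\log m)^2.$$

Thus, w.h.p. and for all such $\phi$, we have $m\le\bar m$, $\|\phi\|\le(\log L)^2$ and $y\ge c\sqrt L$. In particular $y>\ell$, since otherwise $\phi_1=Y_1\ge c\sqrt L$.

For $i\le m$ put $s_i=(Y_i-y)/(y-\ell)$, so that

$$\phi_i=(Y_i-y)+y\big[1-(1+s_i)^{-\gamma}\big].$$

The bounds on $\phi$ and $y$ force $s_i\le C(\log L)^2/\sqrt L$. Consider the linearization error

$$\omega=\Big(1+\frac{\gamma y}{y-\ell}\Big)v(y)-\phi,\qquad\omega_i=y\big[\gamma s_i-1+(1+s_i)^{-\gamma}\big]\quad(i\le m).$$

It is nonnegative and nonincreasing, and $\omega_i\le Cs_i\phi_i$. By (7.16), uniformly,

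$$\frac{\langle G,\phi\rangle}{\|\phi\|}\le(1+o(1))\frac{\langle G,v(y)\rangle_+}{\|v(y)\|}+o_p(1).$$

For $y\in[Y_{\bar m+1},Y_{m_0}]$, the curve $v(y)/\|v(y)\|$ is piecewise smooth. Its speed is at most $\sqrt m/\|v(y)\|\le C\sqrt L$, so its length is at most $C\Lambda=O_p(\log L)$. We apply Davies' inequality conditionally on the training sample, at level $(1+\tau/2)u_q$. Since $e^{-u_q^2/2}=1/\log L$, part 1 follows.

*Part 2.* Let $m_k=\lceil\log L\rceil^{5k}$, for those $k\ge1$ with $m_k\le\sqrt L$. There are $(\log L)^{1-o(1)}$ such values. W.h.p. they all exceed $m_0$, and $\Lambda\le(\log L)^2$.

Fix $y=Y_{m_k+1}$, and vary $\ell\in[0,y)$ with $t$ determined by $y$ and $\ell$. At $\ell=0$,

$$\|\phi\|\le(1+\gamma)\|v(y)\|\le C\Lambda\sqrt{m_k/L}\to0.$$

As $\ell\uparrow y$, we have $\phi_1\to Y_1>u_q$. By continuity, some $\ell$ gives a vector $\phi^{(k)}$ of norm $u_q$, and we take the smallest such $\ell$. It is admissible, because $Y_1\le\frac12\sqrt K\log n$ w.h.p.

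Let $k<k'$ and $y=Y_{m_{k'}+1}$. By concavity, $\phi_i^{(k')}/v_i(y)$ is nondecreasing in $i$ on the support. So the first $m_k$ coordinates carry no larger a share of $\|\phi^{(k')}\|^2$ than of $\|v(y)\|^2$. By (7.15), that share is at most

$$\frac{m_k\Lambda^2/L}{cm_{k'}/L}\le\frac C{\log L}.$$

The standard normals $\langle G,\phi^{(k)}\rangle/u_q$ therefore have conditional correlations at most $C/\sqrt{\log L}$. We compare them with equicorrelated normals by Slepian's inequality. Their maximum is at least $(1-o_p(1))\sqrt{2\log\log L}$, which proves part 2. ∎

*Proof of Theorem 5.1.* Here $a\ne0$ implies $tw_j<\|\eta_j\|$ for some $j\in\mathcal N$. By (7.5) and Lemma 7.1, all such pairs are regular. Equation (7.11) becomes

$$\Gamma=2\langle G,\phi\rangle-(1+O(\delta_n))\|\phi\|^2+O(\delta_n(1+\mu^2)).$$

If $\langle G,\phi\rangle<\|\phi\|^2/4$, the first two terms have a negative sum. Lemma 7.3 therefore shows that the supremum of $\Gamma$ over pairs with $a\ne0$ is

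$$u_q^2+o_p(u_q^2+\mu^2).$$

By Proposition 7.1, the supremum over regular pairs with $a=0$ is

$$\mu^2+o_p(u_q^2+\mu^2).$$

In either case of the theorem, the difference is of order $u_q^2+\mu^2\to\infty$ and has the required sign. ∎

*Proof of Proposition 5.1.* Take $p_0=\lfloor n^\nu\rfloor$, $q=1$ and $\Psi'=\Psi$, and let every relevant coefficient equal $\sigma$. In each task, let the relevant variables have Gram matrix $I$. Let the irrelevant variable have unit diagonal entry and correlation $1/(2\sqrt{p_0})$ with each of them. The eigenvalues of $\Psi$ lie in $[1/2,3/2]$, $H=\frac34I$, and $\ell=\sqrt K/2$.

We use only the regularity statements, (7.6)–(7.8) and (7.10), none of which needs the lower bound on $\gamma$.

Let $\widetilde u_j=\widetilde\theta_j/\|\widetilde\theta_j\|$ for $j\in\mathcal A$. Optimality in Step 1 gives

$$\big\|\eta+\ell J\widetilde u-\tfrac34\widetilde\theta_{\mathcal N}\big\|\le\ell.$$

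The true rows are parallel, so $\|J\widetilde u\|\ge\sqrt{p_0}/2-C\varepsilon_n$. Hence $\|\widetilde\theta_{\mathcal N}\|\ge c\sqrt{p_0K}$, and the irrelevant variable has weight

$$w_{\mathcal N}\le C(n/p_0)^{\gamma/2}\le n^{1/2-c}.$$

Suppose that the maximizer $\hat t$ of $\Gamma$ has $a=0$. Then $f=f^\circ$ at $\hat t$, because $\Psi_{\mathcal{AA}}=I$. Optimality in (7.8) gives $\|\eta+\hat tJf^\circ\|\le\hat tw_{\mathcal N}$. Since $\|\eta\|\ge\sqrt K/2$ w.h.p., it follows that

$$\hat t\ge n^c\sqrt{K/n}.$$

In this design the gain is exactly

$$\Gamma=2t\langle h,f\rangle-t^2\|w_{\mathcal A}\|^2+2\langle\xi',Ma\rangle-\|a\|_H^2.$$

Let $t=\hat t-\tau$ with $\tau\downarrow0$. By (7.4), $\|a\|\le C\tau\sqrt n$ and $\|f-f^\circ\|\le C\tau/\sqrt K$.

If $a\ne0$, it is parallel to $\eta+tJf$, a vector of norm at least $tw_{\mathcal N}$. Its direction therefore approaches the span of $\eta$ and $Jf^\circ$. This span is determined by the training sample, so the projection of $M^T\xi'$ onto it is $O_p(1)$. Using (7.10), we obtain

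$$\liminf_{\tau\downarrow0}\frac{\Gamma(\hat t-\tau)-\Gamma(\hat t)}\tau\ge c\hat tp_0-O_p\big(p_0\sqrt{K/n}\big)-C\hat t\sqrt{p_0}\log n-O_p(\sqrt n).$$

Since $\hat t\ge n^c\sqrt{K/n}$ and $K\ge n^2$, the right side is positive w.h.p. This contradicts the maximality of $\hat t$. ∎
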